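\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{cite}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE On the Price of Linear Feedback\\ for Powers of a Quadratic Stage Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how far the exact solution of the Linear-Quadratic Regulator problem extends to higher moments. The plant is a stabilizable discrete-time linear system with $n$ states, and the stage cost is a positive definite quadratic form raised to the power $p/2$. For $1<p<\infty$, the ordinary Riccati gain is shown to be within a factor $O(n^{|p/2-1|})$ of the best input sequence from every initial state, with a constant that depends only on $p$. A single-input example shows that no linear controller, static or dynamic, can guarantee a smaller order. For even $p$, this gives the order of the best approximate extension of the linear Bellman equation to the cone of $p$th moments with these costs. When the cost is the peak or the sum of the quadratic norm along the trajectory, the worst-case factor of the Riccati gain is $(2/\pi+o(1))\,n\log n$.
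\end{abstract}

\section{Introduction}

\noindent
How much of the Linear-Quadratic Regulator (LQR) survives when the exponent in the cost is no longer two? Ohlin, Pates and Arcak \cite{ohlin25exact} view LQR as a linear system on the cone of second moments, and give a condition under which a Bellman equation on a cone has a linear solution. One parameter, here a feedback gain, is then optimal from all initial states at once. They close by suggesting an application to moments of higher order. We examine the direct version of this suggestion, in which the quadratic stage cost is raised to a power. Exact optimality is lost already with two states, so the question becomes how close to optimal a single gain can be. We find that the loss is bounded in terms of the exponent and the number of states alone, and that its order is minimized by a gain that ignores the exponent: the Riccati gain.

Conditions for linear value functions are given in \cite{pates24cones,li25semilinear,ohlin25exact}. They are extended to entropic risk in \cite{alahdab26risk}, under the hypothesis that the Bellman operator maps linear functions to affine ones. Nonquadratic costs have also been treated with nonlinear feedback, for specially matched state and input costs \cite{hassibi25bregman} and by power series \cite{corbin26ppr}. In the related problem of $\ell_1$ disturbance rejection, nonlinear controllers can outperform linear ones \cite{stoorvogel95}. We are not aware of an earlier bound on the loss of a static gain for the costs considered here that is uniform over all plants of a given order.

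The closest quantitative results come from analysis. Write $\delta=|1/2-1/p|$. Every $n$-dimensional subspace of $L_p$ is the range of a projection of norm at most $n^\delta$ \cite{lewis78}, and the exponent is optimal \cite{sobczyk41}. That projection depends on $p$ and disregards the time shift, so it does not provide a feedback gain. The Riccati gain corresponds instead to an orthogonal projection, which consists of two all-pass factors with a truncation between them. In the scalar case, bounding the factors separately gives $O(n^2)$ for all $p$ by the inequality of Boyd and Doyle \cite{boyd87peak}, and $O(n^{2\delta+\varepsilon})$ for $1<p<\infty$ by the multiplier theorem of \cite{coifman88}. A single factor can have norm of order $n^\delta$ \cite{szehr17}, so this route cannot get below $n^{2\delta}$. We reach $n^\delta$ by an estimate in which only one of the factors contributes.

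The contributions are the following, with all factors referring to the $p$th root of the cost:
\begin{itemize}
\item An upper bound $O(n^\delta)$ on the loss of the Riccati gain, for each $1<p<\infty$.
\item A matching lower bound for all linear controllers, valid even when they are compared only with static gains tuned to the initial state.
\item The worst-case loss $(2/\pi+o(1))\,n\log n$ of the Riccati gain for $p=1$ and $p=\infty$.
\end{itemize}

The problem and its connection to \cite{ohlin25exact} are set out in Section~II. Section~III states Theorem~\ref{th:main} and proves its upper bound. The examples of Section~IV show the failure of exact optimality and prove the lower bound. Section~V treats $p=1$ and $p=\infty$, and Section~VI concludes.

\subsection{Notation}
\noindent
The Euclidean norm is $|\cdot|$, and the spectral and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. For a vector sequence $f$, let $\norm{f}_p=(\sum_t|f(t)|^p)^{1/p}$ and $\norm{f}_\infty=\sup_t|f(t)|$. The same symbols denote the $p$-norm on $\R^N$ and induced operator norms. Standard basis vectors $e_j$ are indexed from zero. We put
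\[
\delta(p)=|1/2-1/p|,\qquad 1/p+1/p'=1 .
\]
The transform of $f$ is $\hat f(\zeta)=\sum_t f(t)\zeta^t$, and $L^p$ refers to normalized arc length on $|\zeta|=1$. Logarithms are natural.

Three classical facts are used \cite{grafakos14}. They hold for functions with values in $\mathbb{C}^q$, with constants independent of $q$.
\begin{itemize}
\item[(F1)] (Hausdorff--Young) $\norm{\hat f}_{L^{r'}}\le\norm{f}_r$ for $1\le r\le2$.
\item[(F2)] (M.~Riesz, Marcinkiewicz--Zygmund) For $1<r<\infty$, the operator $P_-$ that retains the negative powers of $\zeta$ is bounded on $L^{r'}$, with norm at most some $\rho_r$.
\item[(F3)] (Marcinkiewicz) Let $1\le r<p<2$. Suppose that a linear operator satisfies $\norm{\Pi}_2\le1$ and
\[
\#\{t:|\Pi f(t)|>\alpha\}\le(a\norm{f}_r/\alpha)^r
\]
for all $f\in\ell_r$ and $\alpha>0$. Then $\norm{\Pi}_p\le c_{p,r}\,a^{\delta(p)/\delta(r)}$.
\end{itemize}

\section{Problem setup}
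\noindent
For $1\le p\le\infty$, consider the problem
\begin{equation}\label{eq:prob}
\begin{aligned}
\textnormal{Minimize}&\;\;\; J_p(y_0,u)=\norm{z}_p\;\;\textnormal{over}\;\{u(t)\}_{t=0}^\infty\\
\textnormal{subject to}&\;\;\; y(t+1)=Ay(t)+Bu(t),\;\; y(0)=y_0,\\
&\;\;\; z(t)=\begin{bmatrix}Q^{1/2}y(t)\\R^{1/2}u(t)\end{bmatrix},
\end{aligned}
\end{equation}
with $y\in\R^n$, $u\in\R^m$ and $z\in\R^q$, $q=n+m$. For finite $p$,
\[
J_p^p=\sum_{t=0}^\infty\big(y(t)^\top Qy(t)+u(t)^\top Ru(t)\big)^{p/2}.
\]
\begin{assumption}\label{as:1}
The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$.
\end{assumption}

The infimum in \eqref{eq:prob} is denoted $J_p^*(y_0)$, and the cost of the feedback $u=Ky$ is denoted $J_p(y_0,K)$. The \emph{Riccati gain} $K_2$ is the optimal gain for $p=2$. A \emph{linear controller} is any linear map $\mathcal L$ from initial states to input sequences.

\begin{remark}
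Linear controllers include static, time-varying and dynamic linear feedback of any order, started at rest. Since $J_p^*$ is an infimum over all inputs, it is a lower bound on the cost of every nonlinear controller.
\end{remark}

We next describe \eqref{eq:prob} in two ways. The first connects it to \cite{ohlin25exact}, and the second is used in the proofs.

\subsection{Higher Moments}
\noindent
Let $p$ be even and $x=y^{\otimes p}$. These tensors generate a proper cone $\mathcal X$ in the space of symmetric tensors. It consists of the $p$th moments of random vectors, and its dual $\mathcal X^*$ consists of the nonnegative forms of degree $p$. Put
\begin{align*}
\mathcal A_K&=(A+BK)^{\otimes p},\\
\langle h(K),y^{\otimes p}\rangle&=\big(y^\top(Q+K^\top RK)y\big)^{p/2}.
\end{align*}
Then $\mathcal A_K$ preserves $\mathcal X$ and $h(K)$ is interior to $\mathcal X^*$, as in \cite{ohlin25exact}. For a stabilizing gain, the solution of
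\begin{equation}\label{eq:lambda}
\lambda_K=h(K)+\mathcal A_K^*\lambda_K
\end{equation}
satisfies $\langle\lambda_K,y_0^{\otimes p}\rangle=J_p(y_0,K)^p$. An exact solution in the sense of \cite[Theorem~1]{ohlin25exact} yields a gain $K_*$ such that $\lambda_{K_*}\preceq\lambda_K$, in the order of $\mathcal X^*$, for all admissible stabilizing $K$. We ask for the smallest $\gamma$ such that $\lambda_{K_*}\preceq\gamma\lambda_K$ can always be achieved.

\subsection{The Linear-Quadratic Regulator}
\noindent
The two propositions below are standard consequences of LQR theory and lossless realizations. We prove them in the form needed. Let $S\succ0$ be the stabilizing solution of the Riccati equation, so that
\begin{equation}\label{eq:ric}
\begin{aligned}
Q+(A+BK_2)^\top SA&=S,\\
K_2^\top R+(A+BK_2)^\top SB&=0 .
\end{aligned}
\end{equation}
In the coordinates $\xi=S^{1/2}y$, the closed loop is $\xi(t+1)=F\xi(t)$, $z(t)=C\xi(t)$, where
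\[
F=S^{1/2}(A+BK_2)S^{-1/2},\quad
C=\begin{bmatrix}Q^{1/2}\\R^{1/2}K_2\end{bmatrix}S^{-1/2}.
\]
The matrix $F$ is Schur stable. Define $\mathcal O\xi=(CF^t\xi)_{t\ge0}$ and $\Pi=\mathcal O\mathcal O^*$, that is,
\begin{equation}\label{eq:Pi}
\Pi f(t)=\sum_{s=0}^\infty CF^t(F^\top)^sC^\top f(s).
\end{equation}
The kernel is symmetric and decays exponentially, so $\norm{\Pi}_p=\norm{\Pi}_{p'}<\infty$ for $1\le p\le\infty$.

\begin{proposition}\label{pr:proj}
Let Assumption~\ref{as:1} hold. Then $F^\top F+C^\top C=I$, the operator $\Pi$ is an orthogonal projection on $\ell_2$, and for all $y_0$ and $1\le p\le\infty$,
\[
J_p(y_0,K_2)\le\norm{\Pi}_p\,J_p^*(y_0).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:ric}, every trajectory of \eqref{eq:prob} satisfies
\[
(A+BK_2)^\top Sy(t+1)+Qy(t)+K_2^\top Ru(t)=Sy(t),
\]
which is the same as
\begin{equation}\label{eq:back}
\xi(t)=F^\top\xi(t+1)+C^\top z(t).
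\end{equation}
Applied to the closed loop, this gives $F^\top F+C^\top C=I$. Hence $\mathcal O^*\mathcal O=I$, and $\Pi$ is an orthogonal projection.

Now take any input with finite cost. The state is bounded since $Q\succ0$, so iterating \eqref{eq:back} gives $\xi(0)=\mathcal O^*z$. The output under $K_2$ from the same initial state is therefore $\mathcal O\xi(0)=\Pi z$.
\end{proof}

Since $F^\top F+C^\top C=I$, there are $G\in\R^{n\times q}$ and $D\in\R^{q\times q}$ such that $\left[\begin{smallmatrix}F&G\\C&D\end{smallmatrix}\right]$ is orthogonal. Let
\[
\theta_0=D,\quad\theta_t=CF^{t-1}G\;\;(t\ge1),\quad\Theta(\zeta)=\sum_{t=0}^\infty\theta_t\zeta^t .
\]

\begin{proposition}\label{pr:allpass}
The matrix $\Theta(\zeta)$ is unitary for $|\zeta|=1$, and
\begin{equation}\label{eq:energy}
\sum_{t=0}^\infty t\,\norm{\theta_t}_F^2=n .
\end{equation}
For $f\in\ell_2$, define $g$ by $\hat g=P_-(\Theta^*\hat f)$. Then
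\begin{equation}\label{eq:hankel}
\Pi f(t)=\sum_{j=1}^\infty\theta_{t+j}\,g(-j),\qquad t\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Given $v\in\mathbb C^q$, let $\xi=\zeta(I-\zeta F)^{-1}Gv$. The orthogonal matrix maps $(\xi,v)$ to $(\zeta^{-1}\xi,\Theta(\zeta)v)$, so $|\Theta(\zeta)v|=|v|$. Orthogonality also gives $FF^\top+GG^\top=I$, and hence
\begin{equation}\label{eq:gram}
\sum_{j=0}^\infty F^jGG^\top(F^\top)^j=I .
\end{equation}
The sum in \eqref{eq:energy} equals $\sum_{i,j\ge0}\norm{CF^{i+j}G}_F^2$, which is $n$ by \eqref{eq:gram} and $\mathcal O^*\mathcal O=I$. Finally, $g(-j)=\sum_{s\ge0}\theta_{s+j}^\top f(s)$, so \eqref{eq:hankel} follows by inserting \eqref{eq:gram} between $F^t$ and $(F^\top)^s$ in \eqref{eq:Pi}.
\end{proof}

\section{Main Result}
\noindent
For each $1<p<\infty$, the worst-case loss of the Riccati gain has the smallest order possible for a linear controller.

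\begin{theorem}\label{th:main}
The following statements hold for \eqref{eq:prob}.
\begin{itemize}
\item[($i$)] For each $1<p<\infty$ there is a constant $\kappa_p$, depending only on $p$, such that under Assumption~\ref{as:1}
\[
J_p(y_0,K_2)\le\kappa_p\,n^{\delta(p)}J_p^*(y_0)\quad\text{for all }y_0\in\R^n.
\]
\item[($ii$)] For each $n\ge21$ there is a problem with $m=1$ that satisfies Assumption~\ref{as:1} and has the following property. For every $1\le p\le\infty$ and every linear controller $\mathcal L$, there are $y_0\ne0$ and a stabilizing gain $K$ with
\[
J_p(y_0,\mathcal Ly_0)\ge\tfrac1{32}\,n^{\delta(p)}J_p(y_0,K).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Statement ($ii$) is proved in Section~IV-B. For ($i$), Proposition~\ref{pr:proj} reduces the task to showing $\norm{\Pi}_p\le\kappa_pn^{\delta(p)}$. Since $\norm{\Pi}_2=1$ and $\norm{\Pi}_p=\norm{\Pi}_{p'}$, we may assume $1<p<2$. Set $r=(1+p)/2$ and $\delta=\delta(r)\in(0,1/2)$. Let $f\in\ell_r$ be nonzero and let $g$ be as in Proposition~\ref{pr:allpass}.

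The first all-pass factor is measured in the frequency domain, where it is an isometry. By (F2) and (F1),
\begin{equation}\label{eq:g}
\norm{\hat g}_{L^{r'}}\le\rho_r\norm{\hat f}_{L^{r'}}\le\rho_r\norm{f}_r .
\end{equation}

For the second factor, fix an integer $L\ge1$ and put
\[
\Theta_L(\zeta)=\sum_{t=0}^\infty\min\{t/L,1\}\,\theta_t\zeta^t .
\]
The difference $\Theta-\Theta_L$ is a Fej\'er mean of $\Theta$, and thus an average of unitary matrices. Hence $\norm{\Theta_L(\zeta)}\le2$ on the circle. Parseval's identity and \eqref{eq:energy} give
\[
\int\norm{\Theta_L}^2\le\sum_{t=0}^\infty\frac tL\norm{\theta_t}_F^2=\frac nL .
\]
Since $1/\delta>2$, these two bounds imply
\begin{equation}\label{eq:ThetaL}
\Big(\int\norm{\Theta_L}^{1/\delta}\Big)^\delta\le2\,(n/L)^\delta .
\end{equation}
For $t\ge L-1$, the sum \eqref{eq:hankel} involves only coefficients of index at least $L$, where $\Theta$ and $\Theta_L$ agree. For such $t$, the vector $\Pi f(t)$ is therefore the coefficient of $\zeta^t$ in $\Theta_L\hat g$. Apply Parseval's identity, then H\"older's inequality with $1/2=\delta+1/r'$, and then \eqref{eq:g} and \eqref{eq:ThetaL}. The result is
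\begin{equation}\label{eq:tail}
\sum_{t\ge L-1}|\Pi f(t)|^2\le\norm{\Theta_L\hat g}_{L^2}^2\le\mu^2L^{-2\delta},
\end{equation}
where $\mu=2\rho_rn^\delta\norm{f}_r$.

Given $\alpha>0$, choose $L=\lceil(\mu/\alpha)^r\rceil$. There are $L-1$ times before $t=L-1$, and the remaining times are controlled by \eqref{eq:tail}. Since $2\delta r=2-r$,
\begin{align*}
\#\{t:|\Pi f(t)|>\alpha\}&\le L-1+(\mu/\alpha)^2L^{-2\delta}\\
&\le2(\mu/\alpha)^r .
\end{align*}
Thus (F3) applies with $a=4\rho_rn^{\delta(r)}$ and gives
\[
\norm{\Pi}_p\le c_{p,r}(4\rho_r)^{\delta(p)/\delta(r)}\,n^{\delta(p)} .
\]
The constant depends only on $p$, which proves ($i$).
\end{proof}

Taking $p$th powers in Theorem~\ref{th:main} answers the question of Section~II-A up to a constant depending on $p$.

\begin{corollary}\label{co:cone}
Let $p\ge4$ be even and let $\lambda_K$ be given by \eqref{eq:lambda}. Under Assumption~\ref{as:1}, every stabilizing $K$ satisfies
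\[
\lambda_{K_2}\preceq\kappa_p^p\,n^{p/2-1}\lambda_K .
\]
For each $n\ge21$, there is a problem satisfying Assumption~\ref{as:1} in which a stabilizing gain $K_*$ can have $\lambda_{K_*}\preceq\gamma\lambda_K$ for all stabilizing $K$ only if $\gamma\ge32^{-p}n^{p/2-1}$.
\end{corollary}

\begin{remark}
For fourth moments, the worst-case loss in the cost $J_4^4$ is thus of order $n$. The upper bound involves neither the number of inputs, nor stability margins, nor the conditioning of $Q$ and $R$.
\end{remark}

\begin{remark}
The same gain serves every exponent. If the cost is a positive combination of finitely many $J_p^p$ with $1<p<\infty$, then $K_2$ loses at most the largest of the corresponding factors $\kappa_p^pn^{|p/2-1|}$, whatever the coefficients.
\end{remark}

\section{Examples}
\noindent
The first example shows that exact solutions fail in dimension two. The second proves Theorem~\ref{th:main}($ii$).

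\subsection{A Delay Line}
\noindent
Let $1<p<\infty$, $p\ne2$, and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=I,\quad R=1 .
\]
From $y_0=(\alpha,1)$, an input with $u(0)=k$ has
\[
J_p^p\ge(\alpha^2+1+k^2)^{p/2}+|1+k|^p ,
\]
and the stabilizing gain $K=[\,0\;\;k\,]$ attains equality. The right-hand side is strictly convex in $k$. Its minimizer $k(\alpha)$ lies in $(-1,0)$ and solves
\[
-k\,(\alpha^2+1+k^2)^{p/2-1}=(1+k)^{p-1}.
\]
Since $p\ne2$, the function $k(\alpha)$ is not constant. Being bounded, it is then not affine. The first input of a fixed gain is affine in $\alpha$, so no gain is optimal from all initial states, even among static gains. For even $p\ge4$, statement ($i$) of \cite[Theorem~1]{ohlin25exact} therefore fails for the problem of Section~II-A on every set of gains that contains $\{[\,0\;\;k\,]:-1\le k\le0\}$.

\subsection{A Bank of Oscillators}
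\noindent
We realize a badly complemented subspace, of the kind found in \cite{sobczyk41}, as the state space of a single-input plant. The norm is estimated by Rudin's averaging argument \cite{rudin62}.

For $x\ge7$, the interval $[x,2x]$ contains a prime congruent to $1$ modulo $4$ \cite{breusch32}. Choose such a prime $N$ with $n/3\le N\le2n/3$, and note that $N\ge13$. Let $\chi$ be the Legendre symbol modulo $N$, and let $H$ be the normalized Paley matrix
\[
H_{ij}=\chi(i-j)/\sqrt N,\qquad0\le i,j<N .
\]
It is symmetric and circulant, with $H\mathbf 1=0$ and $H^2=I-\mathbf 1\mathbf 1^\top/N$. Hence $E=(H^2+H)/2$ is a circulant orthogonal projection of rank $(N-1)/2$. Every entry of $E$ has modulus at least
\[
\tfrac12\big(N^{-1/2}-N^{-1}\big)\ge\tfrac13N^{-1/2}.
\]
Testing on $e_0$ for $p\le2$, and using symmetry for $p\ge2$, gives
\begin{equation}\label{eq:E}
\norm{E}_p\ge N^{\delta(p)}/3 .
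\end{equation}

\emph{The plant.} Let $T$ be the cyclic shift $Te_j=e_{j-1\bmod N}$. Let $Z$ be the nilpotent shift with $Ze_j=e_{j+1}$ for $j<N-1$ and $Ze_{N-1}=0$. Put $a=2^{1/N}$. The state is $y=(v,c)$, with $v$ in the range of $E$ and $c\in\R^N$, and
\begin{align*}
v(t+1)&=aT\big(v(t)-Ee_0u(t)\big),\\
c(t+1)&=Zc(t).
\end{align*}
This uses $(3N-1)/2\le n$ states. The remaining states have zero dynamics, start at zero and are omitted below. Take $Q=N^{-4}I$ in orthonormal coordinates, and $R=1$.

The vectors $T^jEe_0=ET^je_0$ span the range of $E$. The $v$-subsystem is therefore controllable, and has a stabilizing gain $K_v$. Since $Z$ is nilpotent, Assumption~\ref{as:1} holds. Every trajectory satisfies
\begin{equation}\label{eq:v}
(aT)^{-t}v(t)=v(0)-E\sum_{s<t}a^{-s}u(s)\,e_{s\bmod N}.
\end{equation}

\emph{Tuned gains.} Let $w\in\R^N$ with $\norm{w}_p=1$, let $\eta=\pm1$, and take $y_0=(Ew,\eta e_0)$. Apply $\bar u(t)=a^tw_t$ for $t<N$, and zero afterwards. Then $\norm{\bar u}_p\le2$. By \eqref{eq:v}, the state for $t<N$ is
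\[
\bar v(t)=(aT)^tE\sum_{s=t}^{N-1}w_se_s,\qquad c(t)=\eta e_t .
\]
It has norm at most $3\sqrt N$, and it vanishes for $t\ge N$. This trajectory is produced by the static gain
\[
Ky=K_vv+\eta\sum_{t=0}^{N-1}\big(\bar u(t)-K_v\bar v(t)\big)\,e_t^\top c .
\]
The gain is stabilizing, because the closed loop is block triangular with stable diagonal blocks. Its cost satisfies
\begin{equation}\label{eq:tuned}
J_p(y_0,K)\le2+N^{-2}\cdot N\cdot3\sqrt N\le3 .
\end{equation}

\emph{Linear controllers.} If $\mathcal L$ has infinite cost from some initial state, there is nothing to prove. Otherwise all its trajectories are bounded, and letting $t\to\infty$ in \eqref{eq:v} gives
\[
v(0)=EWu,\qquad Wu=\sum_{s=0}^\infty a^{-s}u(s)\,e_{s\bmod N}.
\]
Splitting time into blocks of length $N$ shows that $\norm{W}_p\le\sum_{k\ge0}2^{-k}=2$.

Define an $N\times N$ matrix $X$ by $Xw=W\mathcal L(Ew,0)$. Then $EX=E$ and $XE=X$. Both identities are inherited by
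\[
\bar X=\frac1N\sum_{j=0}^{N-1}T^{-j}XT^j .
\]
This matrix is circulant and so commutes with $E$. Therefore $\bar X=\bar XE=E\bar X=E$. As $T$ is an isometry in the $p$-norm, it follows that $\norm{X}_p\ge\norm{E}_p$. By \eqref{eq:E}, some $w$ with $\norm{w}_p=1$ satisfies
\[
\norm{\mathcal L(Ew,0)}_p\ge N^{\delta(p)}/6 .
\]
The input $\mathcal L(Ew,0)$ is the average of the two inputs $\mathcal L(Ew,\pm e_0)$. For one of the signs, $y_0=(Ew,\eta e_0)$ thus has $J_p(y_0,\mathcal Ly_0)\ge N^{\delta(p)}/6$. Together with \eqref{eq:tuned} and $N\ge n/3$, this gives
\[
\frac{J_p(y_0,\mathcal Ly_0)}{J_p(y_0,K)}\ge\frac{N^{\delta(p)}}{18}\ge\frac{n^{\delta(p)}}{18\sqrt3}\ge\frac{n^{\delta(p)}}{32},
\]
and Theorem~\ref{th:main}($ii$) is proved.

\section{Peak and Summed Costs}
\noindent
Extrapolating Theorem~\ref{th:main} to $p=1$ or $p=\infty$ would suggest that the Riccati gain loses a factor of order $\sqrt n$. The loss is in fact much larger, and its leading constant can be found. Define
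\[
\Gamma_p(n)=\sup\frac{J_p(y_0,K_2)}{J_p^*(y_0)},
\]
where the supremum is over all $y_0\ne0$ and all problems with $n$ states that satisfy Assumption~\ref{as:1}.

Both bounds use the coefficients $\beta_j=4^{-j}\binom{2j}{j}$ of $(1-\zeta)^{-1/2}$. They are strictly decreasing and satisfy $\sum_{j<\nu}\beta_j=2\nu\beta_\nu$. Wallis' inequalities give
\begin{equation}\label{eq:wallis}
\beta_j^2\ge\frac1{\pi(j+1)}\;\;(j\ge0),\qquad\beta_j^2\le\frac1{\pi j}\;\;(j\ge1).
\end{equation}
Landau \cite{landau13} showed that the $s$th partial sum of a power series bounded by one in the disc is at most $\sum_{j\le s}\beta_j^2\sim\pi^{-1}\log s$, and that this is attained. We need a bound in terms of $n$ that holds for every $s$. It comes from smoothing Landau's kernel and estimating the error by \eqref{eq:energy}, as in Fej\'er's Tauberian theorem.

\begin{proposition}\label{pr:landau}
Let $\Theta$ be as in Proposition~\ref{pr:allpass} and put $\Sigma_s(\zeta)=\sum_{t\le s}\theta_t\zeta^t$. For all $s\ge0$ and $|\zeta|=1$,
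\[
\norm{\Sigma_s(\zeta)}\le\pi^{-1}\log(n+1)+4 .
\]
\end{proposition}
\begin{proof}
We use only \eqref{eq:energy} and $\norm{\Theta}\le1$ on the circle. Both are invariant under rotation of the variable, so it suffices to bound $\Sigma_s(1)$. Put
\[
\nu=\Big\lceil\frac{s+1}n\Big\rceil,\quad M=s+2\nu-2,\quad\omega(\zeta)=\frac1\nu\sum_{j<\nu}\zeta^j .
\]
Let $\Delta(\zeta)=\sum_{j\le M}d_j\zeta^j$ be the Taylor polynomial of $\omega(\zeta)(1-\zeta)^{-1/2}$. Up to degree $M$, the coefficients of $\Delta^2$ are the coefficients $\psi_j$ of $\omega^2/(1-\zeta)$. These lie in $[0,1]$ and equal one for $j\ge2\nu-2$. The coefficient of $\zeta^M$ in $\Theta\Delta^2$ is therefore
\begin{equation}\label{eq:coef}
\Sigma_s(1)+\sum_{t=s+1}^M\psi_{M-t}\theta_t ,
\end{equation}
and its norm is at most $\int|\Delta|^2=\sum_{j\le M}d_j^2$.

Each $\nu d_j$ is a sum of at most $\nu$ consecutive numbers $\beta_i$, the last being $\beta_j$. Hence $d_j\le2\beta_\nu$ for all $j$, and $d_j\le\beta_{j-\nu+1}$ for $j\ge2\nu$. By \eqref{eq:wallis} and $s\le n\nu$,
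\[
\sum_{j\le M}d_j^2\le\frac8\pi+\sum_{i=\nu+1}^{s+\nu-1}\frac1{\pi i}\le\frac{8+\log(n+1)}\pi .
\]
The last sum in \eqref{eq:coef} has $2\nu-2$ terms. By Cauchy--Schwarz and \eqref{eq:energy}, its norm is at most
\[
\big((2\nu-2)\,n/(s+1)\big)^{1/2}\le\sqrt2 .
\]
The claim follows, since $8/\pi+\sqrt2<4$.
\end{proof}

\begin{theorem}\label{th:end}
For all $n\ge1$ and $1\le p\le\infty$,
\begin{equation}\label{eq:upper}
\Gamma_p(n)\le\tfrac2\pi\,n\log(n+1)+10n .
\end{equation}
For $p\in\{1,\infty\}$ and every integer $1\le s<n$,
\begin{equation}\label{eq:lower}
\Gamma_p(n)\ge\tfrac2\pi\,(n-s)\log(s+2),
\end{equation}
even if only single-input plants are allowed. Consequently, for $p\in\{1,\infty\}$,
\[
\Gamma_p(n)=\big(\tfrac2\pi+o(1)\big)\,n\log n\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $f$ equal a unit vector $w\in\mathbb C^q$ at time $s$ and vanish elsewhere, and put $k=\Pi f$. In Proposition~\ref{pr:allpass} we then have $\hat g=\zeta^s(\Theta-\Sigma_s)^*w$, so
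\[
\Theta\hat g=\zeta^sw-\Theta\,\zeta^s\Sigma_s^*w .
\]
The right-hand side has no negative powers of $\zeta$, and so it equals $\hat k$ by \eqref{eq:hankel}. Proposition~\ref{pr:landau} gives
\[
\norm{\hat k}_{L^\infty}\le\pi^{-1}\log(n+1)+5 .
\]

We pass to $\norm{k}_1$ by the Hankel argument of \cite{boyd87peak}. Since $k(t)=CF^t\xi$ for some $\xi$, the block Hankel matrix $[k(i+j)]_{i,j\ge0}$ has rank at most $n$. Its operator norm is at most $\norm{\hat k}_{L^\infty}$, so its trace norm is at most $n\norm{\hat k}_{L^\infty}$. The trace norm bounds both $\sum_i|k(2i)|$ and $\sum_i|k(2i+1)|$, since these are the trace norms of its block diagonal and its first block superdiagonal. Thus $\norm{k}_1\le2n\norm{\hat k}_{L^\infty}$.

The induced norm on $\ell_1$ is the supremum over such impulses $f$. Hence $\norm{\Pi}_1=\norm{\Pi}_\infty$ is at most the right-hand side of \eqref{eq:upper}. The Riesz--Thorin theorem extends this bound to all $p$, and Proposition~\ref{pr:proj} gives \eqref{eq:upper}.

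\emph{From all-pass functions to plants.} For the lower bound, let $\Theta$ now denote a scalar Blaschke product with real coefficients $\theta_t$, finite degree $d$, and $\Theta(0)\ne0$. Let $\Pi_\Theta$ be the orthogonal projection of $\ell_2$ onto its model space, the orthogonal complement of $\{\theta*f:f\in\ell_2\}$. This space has dimension $d$ and is invariant under the backward shift, whose eigenvalues on it are the zeros of $\Theta$ \cite{garcia16}.

In a real orthonormal basis of the model space, let $F$ represent the backward shift and $C$ evaluation at time zero. Then $F$ is stable and invertible, $F^\top F+C^\top C=I$, and $\Pi_\Theta=\mathcal O\mathcal O^*$ with $\mathcal O\xi=(CF^t\xi)_{t\ge0}$. Consider the single-input problem
\[
A=F^{-\top},\quad B=-F^{-\top}C^\top,\quad Q=\varepsilon^2I,\quad R=1 .
\]
It satisfies Assumption~\ref{as:1} for $\varepsilon>0$, since $A+BC=F$. Its dynamics can be written $y(t)=F^\top y(t+1)+C^\top u(t)$.

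Take $f\in\ell_p$ with $y_0=\mathcal O^*f\ne0$. The input $f$ produces
\[
y(t)=\sum_{j\ge0}(F^\top)^jC^\top f(t+j),
\]
which lies in $\ell_p$. Thus $J_p^*(y_0)\le\norm{f}_p+O(\varepsilon)$.

Let $u_\varepsilon$ be the input produced by the Riccati gain from $y_0$. Its state is bounded, so $\mathcal O^*u_\varepsilon=y_0$ and $\Pi_\Theta u_\varepsilon=\Pi_\Theta f$. The gain $C$ produces the input $\Pi_\Theta f$, so optimality for the quadratic cost gives $\norm{u_\varepsilon}_2^2\le\norm{\Pi_\Theta f}_2^2+O(\varepsilon^2)$. By Pythagoras' theorem, $u_\varepsilon\to\Pi_\Theta f$ in $\ell_2$ as $\varepsilon\to0$, and hence pointwise. It follows that $\liminf_{\varepsilon\to0}J_p(y_0,K_2)\ge\norm{\Pi_\Theta f}_p$. Since $f$ was arbitrary,
\begin{equation}\label{eq:realize}
\Gamma_p(d)\ge\norm{\Pi_\Theta}_p=\norm{\Pi_\Theta}_1\ge\norm{\Pi_\Theta e_s}_1
\end{equation}
for $p\in\{1,\infty\}$.

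\emph{Choice of the all-pass function.} Fix $s$ and write $\sigma(\Theta)=\sum_{t\le s}\theta_t$. We use $s$ states to make $\sigma$ large, and each remaining state to increase $\norm{\Pi_\Theta e_s}_1$ by almost $2\sigma$.

Start from Landau's extremal function
\[
\Theta_0(\zeta)=\frac{\zeta^sP(1/\zeta)}{P(\zeta)},\qquad P(\zeta)=\sum_{j\le s}\beta_j\zeta^j .
\]
The coefficients of $P$ are positive and strictly decreasing, so $P$ has no zeros in the closed disc by the Enestr\"om--Kakeya theorem. Hence $\Theta_0$ is a Blaschke product of degree $s$ with $\Theta_0(0)=\beta_s\neq0$. Since $P^2$ agrees with $1/(1-\zeta)$ up to degree $s$, the number $\sigma(\Theta_0)$ is the coefficient of $\zeta^s$ in $\Theta_0P^2=\zeta^sP(1/\zeta)P(\zeta)$. By \eqref{eq:wallis},
\begin{equation}\label{eq:sigma}
\sigma(\Theta_0)=\sum_{j\le s}\beta_j^2\ge\pi^{-1}\log(s+2).
\end{equation}

Next, multiply a given $\Theta$ by $b_a(\zeta)=(a-\zeta)/(1-a\zeta)$, where $0<a<1$. This adds one element of the Takenaka--Malmquist orthonormal basis to the model space \cite{garcia16}, namely the unit vector $\varphi$ with
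\[
\hat\varphi(\zeta)=\Theta(\zeta)\frac{\sqrt{1-a^2}}{1-a\zeta}.
\]
Thus $\Pi_{\Theta b_a}e_s=k+k_a$, where $k=\Pi_\Theta e_s$ and $k_a=\varphi(s)\varphi$. Here $\varphi(s)=\sqrt{1-a^2}\sum_{t\le s}\theta_ta^{s-t}$. As $a\to1$, we have $\norm{k_a}_\infty\le|\varphi(s)|\to0$, while
\[
\norm{k_a}_1\ge|\varphi(s)\hat\varphi(1)|=(1+a)\Big|\sum_{t\le s}\theta_ta^{s-t}\Big|\to2|\sigma(\Theta)| .
\]
Moreover,
\[
\norm{k+k_a}_1\ge\norm{k}_1+\norm{k_a}_1-2\sum_t\min\{|k(t)|,|k_a(t)|\},
\]
and the last sum tends to zero by dominated convergence. Therefore
\[
\liminf_{a\to1}\norm{\Pi_{\Theta b_a}e_s}_1\ge\norm{\Pi_\Theta e_s}_1+2|\sigma(\Theta)| .
\]
Each Taylor coefficient of $b_a$ tends to that of the constant function one, so also $\sigma(\Theta b_a)\to\sigma(\Theta)$.

Apply this step $n-s$ times to $\Theta_0$, each time with $a$ sufficiently close to one. For any $\tau>0$, we obtain a real Blaschke product $\Theta$ of degree $n$ with $\Theta(0)\ne0$ and
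\[
\norm{\Pi_\Theta e_s}_1\ge2(n-s)\,\sigma(\Theta_0)-\tau .
\]
Together with \eqref{eq:realize} and \eqref{eq:sigma}, this proves \eqref{eq:lower}. The asymptotic formula follows by taking $s=\lfloor n/\log n\rfloor$.
\end{proof}

\begin{remark}
For $p=\infty$, the theorem is a statement about constraints. Suppose that some input maintains $y^\top Qy+u^\top Ru\le1$ for all time, starting from $y_0$. Then the unconstrained Riccati gain maintains the same constraint starting from $y_0/\Gamma_\infty(n)$, and no smaller scaling factor works for all plants with $n$ states.
\end{remark}

\begin{remark}\label{re:john}
Replace $|z(t)|$ by an arbitrary norm of $(y(t),u(t))$. By John's theorem, this norm is within a factor $\sqrt{n+m}$ of a quadratic norm, whose cross terms can be removed by a preliminary feedback. A suitable Riccati gain therefore satisfies the upper bounds of Theorems~\ref{th:main} and~\ref{th:end} multiplied by $\sqrt{n+m}$. This covers every positive definite convex form as a stage cost. We do not claim that the extra factor is necessary.
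\end{remark}

\section{Conclusions}
\noindent
For powers of a quadratic stage cost, the exact solutions of \cite{ohlin25exact} do not in general extend to the cone of $p$th moments, but an approximate version does. For even $p\ge4$, one gain can be made optimal from all initial states up to a factor of order $n^{p/2-1}$, and no smaller order holds for all plants. The Riccati gain attains this order, which is not improved by adapting the gain to $p$ or by allowing dynamic linear feedback. For peak and summed costs, the worst-case loss of the Riccati gain is asymptotic to $(2/\pi)\,n\log n$.

Two questions remain open. For $p=1$ and $p=\infty$, the worst-case loss of the \emph{best} static gain is located here only between orders $\sqrt n$ and $n\log n$. For general convex stage costs, the sharp form of Remark~\ref{re:john} is not determined.

\end{document}
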